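# HINDSIGHT-OPTIMAL SAMPLING FOR STATIONARY-FLOW POLICY CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Once a controller has been certified, one can ask how few observations would have been enough. We study this hindsight cost for the stationary-flow certificate of a finite average-reward Markov decision process. The two flow programs are nonlinear in their confidence radii. Nevertheless, the radii that prove a given gain bound form a convex set while the $\ell_1$ balls stay inside the probability simplex. Convexity allows a small pilot, directed by the optimal flows, to plan the remaining samples almost exactly. With full-support dynamics, the resulting polynomial-time sampler ends with at most $1+O(\eta)$ times the data of an oracle that sees all future observations, plus a start-up term. The bound holds at every margin, with unequal histories and tied optimal policies. It requires empirical errors to be small relative to the radii, which follows from a condition that does not involve the dynamics. In contrast, the existing price tracker has an unbounded ratio on a two-state model with one tie. At the boundary of the simplex, certifying datasets can encode any monotone Boolean formula. Without the start-up term, no polynomial-time sampler is within a factor $2^{(\log S)^{1-\xi}}$ of hindsight on $S$ states unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

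## 1 INTRODUCTION

An operator wants to approve a maintenance controller and pays for each simulator call. Sampling ends when a certificate shows that the controller loses at most $\varepsilon$ in average reward. A different allocation of calls might have passed the same certificate more cheaply. We ask how close a sampler can come to the cheapest such allocation.

Anonymous (2026) formulate the certificate as two stationary-flow programs and allocate samples by their sensitivities, called prices. Their sampler DCR-TRACK is optimal in a limit. The model is fixed, has full support and a unique optimal policy, and the verification margin tends to zero. In that limit the certificate is linear in the confidence radii.

At a finite margin, many competitors may be plausible at once. Sampling one row changes the price of another, and a competitor might be refuted by several unrelated sets of rows. It is then unclear whether local information leads to a good allocation, or whether one can be computed even from the true model. Both answers turn out to depend on whether the confidence balls meet the boundary of the simplex.

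**Contributions.** First, we relax the certificate by pooling the error allowances of all rows. The relaxation is exact away from the boundary, and each of its gain thresholds defines a convex set of radii. Second, we use this convexity to match the hindsight cost within $1+O(\eta)$, in polynomial time and without an asymptotic expansion. Third, we show that the unrelaxed certificate can express arbitrary monotone formulas. Choosing its data is therefore hard to approximate, although checking the data takes only two linear programs.

Span penalties (Kumar et al., 2022), proportional selection (Qin & You, 2023), and two-stage sampling (Stein, 1945) are existing tools. Our contribution is the geometry of the certifying radii and its consequences for finite-sample cost. Every optimality statement concerns the specified certificate.

## 2 Problem and data

The MDP has $S\ge2$ states, $A\ge2$ actions, and $d=SA$ rows $i=(s,a)$. Rewards $r_i\in[0,1]$ are known and transition laws $P_i$ are unknown. A deterministic incumbent $\pi$ uses the rows $\mathcal I_\pi$. In a formula indexed by $i$, the letter $s$ is the state of that row and $e_s$ is its unit vector. We write $|x|=\sum_i x_i$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. Scalar functions and inequalities act coordinatewise.

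For radii $\beta>0$, let $\mathcal C(P,\beta)$ contain the kernels $Q$ with $\mathrm{TV}(Q_i,P_i)\le\beta_i$ for all $i$. A probability vector $u$ on rows is a *plausible flow* if $\sum_i u_i(Q_i-e_s)=0$ for some $Q\in\mathcal C(P,\beta)$. Let $U(P,\beta)$ be the largest value of $r^\top u$ over plausible flows. Let $L(P,\beta)$ be the smallest value over plausible flows supported on $\mathcal I_\pi$. The certificate is $C=U-L$.

**Observations and radii.** Each row has an i.i.d. stream of successors, and a request reveals its next element. Counts $N$ determine the empirical kernel $\widehat P_N$. The history supplies counts $n_0\ge1$; an unvisited row is first sampled once. We use the radii of Anonymous (2026), expressed in total variation:

$$b(n)=\sqrt{\ell(n)/n},\qquad \ell(n)=\tfrac12\log\big(2^{S+1}d\,n(n+1)/\delta\big).$$

The function $b$ is convex, and

$$(n/n')^{1/2}\le b(n')/b(n)\le(n/n')^{1/4}\qquad(1\le n\le n').\tag{1}$$

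Counts $N$ *pass* if $C(\widehat P_N,b(N))\le\varepsilon$. For $0<\theta\le1$, define

$$\mathcal E_\theta=\{\mathrm{TV}(\widehat P_i(n),P_i)\le\theta b(n)\text{ for all }i\text{ and }n\ge n_{0,i}\}.$$

The coverage event $\mathcal E_1$ has probability at least $1-\delta$. On it, every true limiting occupancy is a plausible flow, so passing counts show that $\pi$ is $\varepsilon$-optimal from every state. Smaller values of $\theta$ are used only to bound cost.

**Lemma 2.1 (Small center errors).** *Let $\underline n=\min_i n_{0,i}$. Then $\mathbb P(\mathcal E_\theta)\ge1-\zeta$ whenever*

$$\log\frac{\underline n}{\sqrt\delta}\ge\frac1{\theta^2}\log\frac{2^{S+1}d}{\theta^2\zeta}.\tag{2}$$

Condition (2) involves neither $P$, $r$, nor $\varepsilon$. It holds with $\underline n=1$ when $\delta$ is small enough. At any $\delta$, it can be enforced by first raising every count to a fixed floor and treating those samples as history.

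**The benchmark.** The *hindsight cost* is the random variable

$$\tau^\circ=\inf\{|N-n_0|:N\ge n_0,\ N\text{ passes}\}.$$

An oracle attains it by reading all the streams before choosing what to pay for. On every sample path, it lower-bounds the number $\tau$ of added observations of any sampler that ends at passing counts.

## 3 A convex description of the certifying radii

The *imbalance* of a probability vector $u$ is

$$\iota_P(u)=\tfrac12\Big\|\sum_i u_i(P_i-e_s)\Big\|_1.$$

Perturbing row $i$ can repair at most $u_i\beta_i$ of it. Pooling these allowances gives two programs over probability vectors:

$$\begin{aligned}\overline U(P,\beta)&=\max\{r^\top u:\iota_P(u)\le u^\top\beta\},\\ \overline L(P,\beta)&=\min\{r^\top u:\iota_P(u)\le u^\top\beta,\ \operatorname{supp}u\subseteq\mathcal I_\pi\}.\end{aligned}\tag{3}$$

Put $\overline C=\overline U-\overline L$, $r_{\max}=\max_i r_i$, and $r^\pi_{\min}=\min_{i\in\mathcal I_\pi}r_i$. We have $\overline C(P,\beta)\le\varepsilon$ exactly when, for some threshold $c$, the vector $\beta$ belongs to

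$$\mathcal R_c(P)=\{\beta>0:\overline U(P,\beta)\le c,\ \overline L(P,\beta)\ge c-\varepsilon\}.$$

**Theorem 3.1 (Pooling and convexity).** *The following hold for every finite MDP.*

*(a) $U\le\overline U$ and $L\ge\overline L$, with equality if $\beta_i\le\min_jP_{ij}$ for all $i$.*

*(b) If $\mathrm{TV}(P_i,P_i')\le\alpha_i$ for all $i$, then $\overline U(P',\beta)\le\overline U(P,\beta+\alpha)$ and $\overline L(P',\beta)\ge\overline L(P,\beta+\alpha)$.*

*(c) The set $\mathcal R_c(P)$ is convex. It consists of the $\beta>0$ for which there are $z,z'\ge0$ and $\phi,\phi'\in[0,1]^S$ with*

$$\begin{aligned}\beta_i&\le z(c-r_i)+\phi_s-P_i^\top\phi&&\text{for all }i,\\ \beta_i&\le z'(r_i-c+\varepsilon)+\phi'_s-P_i^\top\phi'&&\text{for }i\in\mathcal I_\pi.\end{aligned}\tag{4}$$

*The first line is omitted if $c\ge r_{\max}$, and the second if $c-\varepsilon\le r^\pi_{\min}$.*

*Proof idea.* A rank-one change of the kernel repairs any imbalance within the pooled allowance, unless it makes an entry negative. Excluding a given $u$ is the linear condition $u^\top\beta<\iota_P(u)$, so the certifying radii form an intersection of half-spaces. Appendix B gives the details. □

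**What does one flow reveal?** Suppose $u$ is feasible for the upper program at the current radii and $r^\top u>c$. Then *every* vector in $\mathcal R_c(P)$ has a smaller $u$-average than the current radii. An optimal flow therefore says something about all certifying allocations, including distant ones. This needs neither differentiability nor a unique optimizer.

## 4 From optimal flows to the hindsight cost

Maintain real targets $x$, initially $n_0$. A *proportional round* raises the counts to $N=\lceil x\rceil+1$, computes optimizers $u^+,u^-$ of an upper and a lower program, and updates

$$x_i\leftarrow x_i+\sum_{\sigma\in\{+,-\}}\frac{u_i^\sigma\,b(N_i)}{(u^\sigma)^\top b(N)}.\tag{5}$$

**Theorem 4.1 (Completion against every target).** *Run proportional rounds with $U$ and $L$ at $(\widehat P_N,b(N))$. Stop when the smallest upper value so far exceeds the largest lower value by at most $\varepsilon$. On $\mathcal E_1$, for every finite MDP and every $K\ge1$ with $\overline C(P,3b(K))\le\varepsilon$,*

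$$\tau\le2\sum_i[K_i-n_{0,i}]_++2d.$$

Theorem 3.3 of Anonymous (2026) gives a bound of this form with a single level for all rows and radius factor 2 in place of 3. Here the target can be any certifying vector, and the sampler is not told which one is cheapest. Appendix C proves the result by a potential argument.

### 4.1 FROM A CONSTANT FACTOR TO A FACTOR NEAR ONE

We now run the same rounds with artificially small radii. They are then cheap and cannot justify acceptance, but they collect what is needed for planning.

---

**Algorithm 1** Pilot and plan

**Require:** history, $\varepsilon$, $\delta$, and $0<\eta\le1/10$. Set $\theta=\eta^{3/2}/20$ and $\rho=2\sqrt\eta/5$.

**for** $t=1,2,\dots$ **do**

1. Perform a proportional round with $\overline U$ and $\overline L$ at $(\widehat P_N,\rho b(N))$.
2. Use Lemma C.2 to search for a *plan*: a vector $K\ge n_0$ with $|K-n_0|\le2t/\eta$ and
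$$\overline C\big(\widehat P_N,(1+\theta)b(K)+\theta b(N)\big)\le\varepsilon.\tag{6}$$
3. If a plan is found, raise the counts to $\max\{N,\lceil K\rceil\}$ and leave the loop.

Accept if the counts pass. Otherwise sample least-filled rows until they do.

---

**Theorem 4.2 (Nearly exact residual cost).** *On $\mathcal E_\theta$, for every finite MDP and every real $K\ge n_0$ with $\overline C(P,(1+\eta)b(K))\le\varepsilon$, Algorithm 1 accepts after*

$$\tau\le(1+\eta)\,|K-n_0|+3d+2/\eta$$

*added observations. Its running time is polynomial in the input size, $1/\eta$, and $|n_0|+\tau$.*

**Corollary 4.3 (Comparison with hindsight).** *Suppose $p_{\min}=\min_{i,j}P_{ij}>0$. Let $n_+$ be the least integer with $b(n_+)\le p_{\min}$, and put $D_0=\sum_i[n_+-n_{0,i}]_+$. On $\mathcal E_\theta$, for every $\varepsilon$,*

$$|n_0|+\tau\le(1+7\eta)\big(|n_0|+\tau^\circ+D_0\big)+3d+2/\eta.\tag{7}$$

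**Why the pilot is enough.** The pilot need not resemble the optimal allocation, and its error on a row may greatly exceed that row's optimal radius. However, the proportional rounds soon put $(\rho-\theta)b(N)$ in the same set $\mathcal R_c(P)$ as the optimal radii. The pilot errors are at most $\theta b(N)$, an $O(\eta)$ multiple of this vector. Mixing the two vectors with weight $O(\eta)$ absorbs all the errors, and convexity keeps the mixture certifying.

For comparison, a uniform pilot of the same cost guarantees each row only a fraction of order $\eta/d$ of its target. The corresponding row-by-row argument needs $\theta$ of order $\eta^{3/2}/\sqrt d$, which multiplies the right side of (2) by about $d$.

**Comparison with price tracking.** The stopping counts of DCR-TRACK pass, so (7) also holds with $\tau_{\rm Track}$ in place of $\tau^\circ$. The start-up term $D_0\le dn_+$ is independent of the margin and of gaps between policies. The sufficient entry time for the tracking analysis is $d^2n_{\rm reg}^2$, where $n_{\rm reg}\ge n_+$ diverges as the gap between the two best policies closes (Anonymous, 2026, Corollary H.4). When that gap is zero, tracking itself fails.

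**Proposition 4.4 (One tie defeats finite prices).** *There is a full-support MDP with two states and three actions with the following property. For fixed $\delta$ and history, $\tau^\circ/\tau_{\rm Track}\to0$ almost surely on $\mathcal E_1$ as $\varepsilon$ decreases to the incumbent's loss.*

Contracting either of two tied rows leaves the other as a competitor, so both receive vanishing prices. Appendix D gives the proof. Corollary 4.3 covers this model.

## 5 HARDNESS AT THE BOUNDARY OF THE SIMPLEX

The term $D_0$ pays for bringing every ball inside the simplex. Before that happens, a wide ball can erase a rare unfavorable transition, but it cannot give that transition negative probability. Further uncertainty in the row may then be harmless. This allows evidence about one row to substitute completely for evidence about another.

**Proposition 5.1 (Certificates express monotone formulas).** *Let $F$ be a monotone formula with fan-in two and depth $D\ge1$. Put $W=4^D$ and let $T\ge2$. There is an MDP $P^F$ with three actions, rewards in $\{0,\frac12,1\}$, and $O(|F|)$ states, in which each variable owns two rows and the following hold.*

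*(a) Suppose all radii are at most $1/(4W)$, and the variables whose two radii are at most $1/(2T)$ satisfy $F$. Then $C(P^F,\beta)\le\frac12$.*

*(b) If $C(P^F,\beta)\le\frac12$, the variables with some radius below $1/T$ satisfy $F$.*

A set of variables *satisfies* $F$ if setting exactly those variables to true does. For $F=x_1\vee x_2$ and large $T$, two radius vectors certify while their midpoint does not. Nesting such choices gives the converse to Corollary 4.3.

**Theorem 5.2 (No efficient comparison without start-up).** *Fix $\xi\in(0,1)$ and a positive integer $a$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no sampler running in time polynomial in its input size and number of observations reaches passing counts with*

$$\tau\le2^{(\log S)^{1-\xi}}\,\tau^\circ+S^a$$

*with probability at least $2/3$ on every full-support MDP. This remains true if the sampler is given $P$, and if $A=3$, $\varepsilon=\frac12$, $n_0=1$, and $\log(1/\delta)$ is any fixed polynomial in $S$ satisfying (2) with $\theta=\frac12$ and $\zeta=\frac1{10}$.*

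*Key argument.* For large $T$, the rows of true variables dominate the cost, so a cheap dataset reveals a small satisfying assignment. Appendix E also accounts for sampling noise and full support. □

## 6 Related work and implications

The certificate, radii, retained bounds, and residual viewpoint come from Anonymous (2026). Lemma 2.1 follows the blocking argument in their Appendix H.5. Badings et al. (2023) earlier used derivatives of robust Markov-chain values to select samples. To our knowledge, neither a finite-sample comparison with the best allocation nor the hardness of finding that allocation was known for these certificates.

Tracking gives asymptotic guarantees for bandits and MDP identification (Garivier & Kaufmann, 2016; Al Marjani & Proutiere, 2021). Ariu et al. (2025) and Kone & Jamieson (2026) study asymptotically optimal policy testing and identification. The finite-confidence bounds of Degenne et al. (2019) have instance-dependent lower-order terms, and the phased convex designs of Zanette et al. (2019) give bounds up to constant and logarithmic factors. These works use other stopping rules, so (7) does not rank Algorithm 1 against them. Song & Marrero (2026) prove hardness of checking a fixed policy under a shared uncertain model. In Theorem 5.2 the check is easy, and the difficulty lies in choosing the data.

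Several proof ingredients are borrowed. The rank-one repair in Theorem 3.1 is the backward-error construction for linear systems (Oettli & Prager, 1964; Rigal & Gaches, 1967). The dual of (3) is the span penalty for unclipped $\ell_1$ uncertainty (Kumar et al., 2022), and (4) uses the normalization of Charnes & Cooper (1962). Rule (5) adapts information-directed selection (Qin & You, 2023) from a sum of variances to a sum of radii. Its analysis is in the style of online covering (Alon et al., 2009). Mixing with a strictly feasible point is a standard perturbation device; here the pilot supplies that point.

## 7 Conclusion

Away from the boundary of the simplex, each gain threshold imposes a convex constraint on the confidence radii. A pilot guided by optimal flows then brings the total data within $1+O(\eta)$ of hindsight, regardless of margins or ties. At the boundary, the same certificate expresses monotone formulas, and even constant-factor allocation is intractable.

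## A Radii and center errors

For real $n\ge1$ we have $\ell\ge2$, $0<\ell'\le1/n$, and $\ell''\ge-1/n^2$. Hence $f=\log b$ satisfies

$$nf'=-\tfrac12+\frac{n\ell'}{2\ell}\in\big[-\tfrac12,-\tfrac14\big],\qquad 2n^2f''\ge1-\ell^{-1}-\ell^{-2}>0.$$

This proves (1) and the convexity of $b$.

Total variation is the largest excess probability of a subset of states. Hoeffding's inequality and a union bound therefore give $\mathbb P(\mathcal E_1^c)\le d2^S\sum_{n\ge1}e^{-2\ell(n)}\le\delta$.

*Proof of Lemma 2.1.* Fix a row and a subset of states. Let $Z_n$ be the centered number of its first $n$ successors in that subset. A violation at some $k\le n<2k$ requires $Z_n>\theta\sqrt{k\ell(k)}$. By Hoeffding's maximal inequality, this has probability at most

$$e^{-\theta^2\ell(k)}\le(\sqrt\delta/k)^{\theta^2}.$$

Sum over $k=2^j\underline n$, rows, and subsets, using $1-2^{-\theta^2}\ge\theta^2/2$. The total is at most $2^{S+1}d\,\theta^{-2}(\sqrt\delta/\underline n)^{\theta^2}\le\zeta$. □

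## B Geometry of the pooled certificate

*Proof of Theorem 3.1.* Write $y(u)=\sum_iu_i(P_i-e_s)$. Its coordinates sum to zero.

**Step 1: Change the center.** If $\mathrm{TV}(P_i,P_i')\le\alpha_i$, the triangle inequality gives

$$\iota_P(u)\le\iota_{P'}(u)+u^\top\alpha.\tag{8}$$

A vector feasible at $(P',\beta)$ is thus feasible at $(P,\beta+\alpha)$, proving (b). Taking $P'=P$ gives monotonicity in the radii. A plausible flow has $\iota_Q(u)=0$ for some $Q\in\mathcal C(P,\beta)$, so (8) also proves the inequalities in (a).

**Step 2: Repair the imbalance.** Suppose $\iota_P(u)\le u^\top\beta$, and set

$$Q_i=P_i-\frac{\beta_i}{u^\top\beta}\,y(u).$$

Each $Q_i$ sums to one, $\frac12\|Q_i-P_i\|_1\le\beta_i$, and $\sum_iu_i(Q_i-e_s)=0$. No entry of row $i$ moves by more than $\beta_i$. If $\beta_i\le\min_jP_{ij}$ for all $i$, then $Q$ is a kernel and $u$ is plausible. This completes (a).

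**Step 3: Normalize the dual.** For zero-sum $y$, the inequality $\frac12\|y\|_1\le v$ holds exactly when $y^\top h+v\operatorname{span}(h)\ge0$ for every $h$. The programs (3) are feasible, since $P$ has a stationary occupancy under $\pi$. Linear-programming duality gives

$$\overline U(P,\beta)=\min_h\max_i\{r_i+P_i^\top h-h_s+\beta_i\operatorname{span}(h)\}.$$

If $c\ge r_{\max}$, the constraint $\overline U\le c$ is vacuous. Let $c<r_{\max}$. A witness $h$ for $\overline U\le c$ is then nonconstant, and $z=1/\operatorname{span}(h)$ and $\phi=z(h-\min h)$ satisfy the first line of (4).

Conversely, that line forces $z>0$. Otherwise a row at a state minimizing $\phi$ would have $\beta_i\le0$. The vector $h=\phi/z$ has span at most $1/z$ and witnesses $\overline U\le c$.

Apply the same argument to rewards $-r$ on $\mathcal I_\pi$ to obtain the second line. The system (4) is jointly linear in $(\beta,z,z',\phi,\phi')$, so its projection is convex. □

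## C Proofs of the sampling guarantees

### C.1 Proportional rounds

**Lemma C.1 (Few rounds see large radii).** *Fix $K\ge1$ and $\sigma\in\{+,-\}$. In any sequence of proportional rounds, at most $\sum_i[K_i-n_{0,i}]_+$ rounds satisfy*

$$(u^\sigma)^\top b(N)>\tfrac32\,(u^\sigma)^\top b(K).\tag{9}$$

*Proof.* Define

$$f_i(v)=3\big[1-\sqrt{v/K_i}\big]_+,\qquad\Phi(x)=\sum_i\int_{x_i}^\infty f_i(v)\,dv.$$

The function $f_i$ is nonincreasing, vanishes beyond $K_i$, and has average one on $[0,K_i]$. Hence $\Phi(n_0)\le\sum_i[K_i-n_{0,i}]_+$. The potential is nonnegative and never increases.

Let $p$ be the probability vector contributed by $\sigma$ in (5). Inequality (9) says that $\sum_ip_ib(K_i)/b(N_i)<\frac23$. By (1), $b(K_i)/b(N_i)\ge\min\{1,\sqrt{N_i/K_i}\}$. Thus $\sum_ip_if_i(N_i)>1$. Since $x_i+p_i\le N_i$, the round lowers $\Phi$ by at least this sum. □

*Proof of Theorem 4.1.* Put $c=\overline U(P,3b(K))$ and $R=\sum_i[K_i-n_{0,i}]_+$. Suppose a round has $r^\top u^+>c$. Then $u^+$ is infeasible at $(P,3b(K))$, and (8) gives

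$$3(u^+)^\top b(K)<\iota_P(u^+)\le2(u^+)^\top b(N).$$

This is (9). The same reasoning applies if $r^\top u^-<c-\varepsilon$.

Among the first $\lfloor R\rfloor+1$ rounds, one therefore has upper value at most $c$, and one has lower value at least $c-\varepsilon$. The sampler has stopped by then. Round $t$ uses counts with

$$|N-n_0|\le2(t-1)+2d,\tag{10}$$

which proves the bound. □

### C.2 Searching over the threshold

A plan must lie in $\mathcal R_c$ for some unknown $c$. A finite grid of thresholds suffices.

**Lemma C.2 (Finding a plan).** *In round $t$, put $\overline n=\max_in_{0,i}+2t/\eta$. Suppose some $K\ge n_0$ with $|K-n_0|\le2t/\eta$ satisfies*

$$\overline C\big(\widehat P_N,(1+\eta/3)b(K)+\theta b(N)\big)\le\varepsilon.\tag{11}$$

*Then a plan is found by solving $O(\sqrt{\overline n}/\eta)$ linear programs of polynomial size. Any vector returned by the search is a plan, whether or not (11) holds.*

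*Proof.* Suppress the center $\widehat P_N$, and put $J=r_{\max}-r^\pi_{\min}-\varepsilon$. If $J\le0$, all radii certify and $K=n_0$ is a plan. Assume $J>0$.

**Step 1: Convert radius slack into gain slack.** Let $0<\nu<1$ and let $u$ be feasible at $\beta$. A point mass has imbalance at most one. Mixing $u$ with a point mass of weight $\nu$ therefore gives a vector feasible at $\beta+\nu\mathbf1$. Use a row of reward $r_{\max}$ in the upper program and an incumbent row of reward $r^\pi_{\min}$ in the lower program. This gives

$$\overline C(\beta+\nu\mathbf1)\ge(1-\nu)\overline C(\beta)+\nu(J+\varepsilon).$$

If the left side is at most $\varepsilon$, then $\overline C(\beta)\le\varepsilon-\nu J$. The interval $[\overline U(\beta),\overline L(\beta)+\varepsilon]$ then has length at least $\nu J$, and it meets $[r^\pi_{\min}+\varepsilon,r_{\max}]$. Take a grid on the latter interval that includes both endpoints and has spacing at most $\nu J$. Some grid point $c$ satisfies $\beta\in\mathcal R_c$.

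**Step 2: Solve at each grid point.** Choose $\nu=\frac\eta4\min\{1,b(\overline n)\}$. The grid has $O(\sqrt{\overline n}/\eta)$ points.

Let $\widetilde b$ interpolate $b$ linearly on a geometric mesh of $[1,\overline n]$ with ratio $1+\eta/40$. It is convex, and (1) gives $b\le\widetilde b\le(1+\eta/40)b$. Since $\theta\le\eta/20$,

$$(1+\theta)\widetilde b(K)+\nu\mathbf1\le(1+\eta/3)b(K).$$

By Step 1, (11) puts $(1+\theta)\widetilde b(K)+\theta b(N)$ in $\mathcal R_c$ for some grid point. For each fixed $c$, the system (4) and the budget constraint form a linear program in $(K,z,z',\phi,\phi')$. Every solution satisfies (6), because $\widetilde b\ge b$. □

### C.3 The main bound

*Proof of Theorem 4.2.* Work on $\mathcal E_\theta$. Choose $c$ with $(1+\eta)b(K)\in\mathcal R_c(P)$. Put $B=|K-n_0|$ and $t_\star=\lfloor\eta B/2\rfloor+1$. The parameters satisfy $\theta=\eta\rho/8\le\rho/8$. We first show that a plan is found by round $t_\star$, so suppose the loop reaches that round.

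**Step 1: The pilot radii enter the same convex set.** Let $K'=\max\{1,\eta K/2\}$. By (1),

$$\tfrac32(\rho+\theta)b(K')\le\tfrac32\cdot\tfrac9{20}\sqrt\eta\cdot\sqrt{2/\eta}\;b(K)\le b(K).$$

Also, $\sum_i[K_i'-n_{0,i}]_+\le\eta B/2$. If a round has $r^\top u^+>c$, then (8) gives

$$(u^+)^\top b(K)<\iota_P(u^+)\le(\rho+\theta)(u^+)^\top b(N).$$

Thus (9) holds with $K'$. By Lemma C.1, some round up to $t_\star$, with counts $N'$, has $\overline U(\widehat P_{N'},\rho b(N'))\le c$. Theorem 3.1(b) gives $\overline U(P,(\rho-\theta)b(N'))\le c$.

The same argument applies to the lower program, possibly in another round. Radii only decrease. At the counts $N$ of round $t_\star$, we therefore have

$$(\rho-\theta)b(N)\in\mathcal R_c(P).$$

**Step 2: Absorb the pilot errors.** By convexity, $\mathcal R_c(P)$ contains

$$\big(1-\tfrac\eta3\big)(1+\eta)\,b(K)+\tfrac\eta3(\rho-\theta)\,b(N).$$

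This vector is at least $(1+\eta/3)b(K)+2\theta b(N)$, because $\frac\eta3(\rho-\theta)\ge\frac73\theta$. Moving the center from $P$ to $\widehat P_N$ uses one copy of $\theta b(N)$ and yields (11). Since $B\le2t_\star/\eta$, Lemma C.2 finds a plan.

**Step 3: Every plan passes.** Let $\widetilde K$ be the plan found, in any round. Condition (6) and Theorem 3.1(b) imply $\overline C(P,(1+\theta)b(\widetilde K))\le\varepsilon$. At the final counts $N''\ge\widetilde K$,

$$C(\widehat P_{N''},b(N''))\le\overline C(\widehat P_{N''},b(N''))\le\overline C(P,(1+\theta)b(N''))\le\varepsilon.$$

**Step 4: Count the observations.** By (10), the pilot adds at most $\eta B+2d$ observations. The rounded plan adds at most $2t_\star/\eta+d\le B+2/\eta+d$. Their sum is the stated bound.

Each round increases $|x|$ by two, so there are at most $\tau/2+1$ rounds. Each solves polynomially many linear programs. □

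*Proof of Corollary 4.3.* Assume $\tau^\circ<\infty$ and let $N^\circ$ attain it. On $\mathcal E_\theta$,

$$\mathcal C\big(P,(1-\theta)b(N^\circ)\big)\subseteq\mathcal C\big(\widehat P_{N^\circ},b(N^\circ)\big).$$

Put $N^+=\max\{N^\circ,n_+\}$. Monotonicity and the equality case of Theorem 3.1(a) give $\overline C(P,(1-\theta)b(N^+))\le\varepsilon$.

Take $K=(1+5\eta)N^+$. For $\eta\le1/10$ we have $\theta\le\eta/60$, and

$$(1+\eta)^4\le1+4.7\eta\le(1+5\eta)(1-\theta)^4.$$

Hence (1) gives $(1+\eta)b(K)\le(1-\theta)b(N^+)$, so Theorem 4.2 applies. The claim follows from $|N^+|\le|n_0|+\tau^\circ+D_0$ and $(1+\eta)(1+5\eta)\le1+7\eta$. □

## D Price tracking at a tie

We recall DCR-TRACK. At each checkpoint it shrinks one radius at a time by a fixed factor $1-\kappa$. It sets $\widehat w_i$ to the resulting decrease of $C$, divided by $2\kappa b(N_i)$. Each request until the next checkpoint adds proportions $\widehat q_i\propto\widehat w_i^{2/3}$ to cumulative targets $Y_i$. Square-numbered requests cycle through the rows, and other requests go to a row of largest deficit. Consecutive checkpoints $t<t'$ satisfy $t'-t=o(t)$. The rule stops when $C+(1+|N|)^{-1}\le\varepsilon$.

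All counts diverge under this rule. No row's added count exceeds its target by more than $1+\sqrt t$, and the deviations sum to zero. Hence $N_i(t)=Y_i(t)+O(\sqrt t)$, as in Lemma G.3 of Anonymous (2026).

*Proof of Proposition 4.4.* Let every row be $(\frac12,\frac12)$. The rewards are $(\frac14,0,0)$ at state 0 and $(\frac12,1,1)$ at state 1. The incumbent takes the first action in both states and has loss $\frac14$. Call the two reward-one rows $j$ and $k$.

**Step 1: A leading tied row has vanishing price.** For large counts,

$$U=\frac14+\frac34\cdot\frac{v}{v+1-\max\{y_j,y_k\}}.$$

Here $v,y_j,y_k$ are the upper confidence limits for moving to state 1 from the incumbent's row at state 0 and from rows $j,k$. The value $L$ has the same form, with coefficient $\frac14$ and the lower limits of the two incumbent rows. Near $\frac12$, both fractions have partial derivatives bounded above and below by positive constants.

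By the law of the iterated logarithm, each confidence limit is almost surely $\frac12\pm(1+o(1))b(N_i)$. The price of the incumbent's row at state 1 therefore stays bounded away from zero.

Shrinking row $j$ leaves $L$ unchanged and lowers $U$ by $O([y_j-y_k]_+)$. If $N_j\ge(1-o(1))N_k$, then (1) gives $[y_j-y_k]_+=o(b(N_j))$, so $\widehat q_j=o(1)$. The same holds with $j$ and $k$ exchanged.

**Step 2: Both rows get a vanishing share.** Put $Y=\max\{Y_j,Y_k\}$ and fix $\gamma>0$. Consider consecutive checkpoints $t<t'$ with $Y(t)\ge\gamma t$. The row leading at $t'$ had target at least $Y(t)-o(t)$ at time $t$, so Step 1 applies to it. Thus $Y(t')\le Y(t)+o(t'-t)$.

If instead $Y(t)<\gamma t$, then $Y(t')\le\gamma t+o(t)$. These two cases give $\limsup Y(t)/t\le\gamma$. Since $\gamma$ is arbitrary, $N_j(t)=o(t)$.

**Step 3: Compare the costs.** Write $m=\varepsilon-\frac14$. On $\mathcal E_1$ we have $C\ge\frac14$, so the stopping buffer forces $\tau_{\rm Track}\to\infty$ as $m\downarrow0$. Step 1 shows that eventually $C-\frac14\ge c_1b(N_j)$ for some $c_1>0$. At the stop, therefore, $b(N_j)\le m/c_1$.

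Equal counts $n$ give $C\le\frac14+O(b(n))$. By (1), equal counts of order $N_j(\tau_{\rm Track})$ pass. Hence $\tau^\circ=O(N_j(\tau_{\rm Track}))=o(\tau_{\rm Track})$. □

## E Monotone formulas and hardness

### E.1 The encoding

*Proof of Proposition 5.1.* Use one state for each gate and each variable, together with states $G$ and $Z$. The incumbent takes action 0, which always earns zero and moves to $Z$. Thus $L=0$ and $C=U$. Actions 1 and 2 are as follows.

| State | Reward | Transition |
|---|---|---|
| $G$ | $1$ | to the root gate |
| AND gate | $1/2$ | action $a$ moves to child $a$ |
| OR gate | $1/2$ | to a uniformly chosen child |
| Variable | $1/2$ | to $Z$ with probability $1/T$; otherwise stay |
| $Z$ | $0$ | stay |

A variable owns its rows for actions 1 and 2.

**Step 1: A satisfying set gives a potential.** Evaluate $F$ at the set in (a). Give a true node of height $k$ the value $w=4^{D-k}$, where variables have height zero. Put $w=0$ at false nodes and at $G$, and put $w_Z=2W$. We claim that every plausible row $Q_i$ satisfies

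$$r_i-\tfrac12+w_s\le Q_i^\top w.\tag{12}$$

For a reward-zero row, the left side is at most $2W-\frac12$. The right side is at least $2W(1-\frac1{4W})$, which is the same number. The other rows fall into four cases.

- At $G$, the left side is $\frac12$. The root has value one and probability at least $\frac34$.
- At a false node, the left side is zero and $w\ge0$.
- At a true gate, some true child has probability at least $\frac12-\frac14$ and value at least $4w_s$.
- At a true variable, $P_i^\top w=W+W/T$. Since $\operatorname{span}(w)=2W$, a perturbation of radius $1/(2T)$ leaves at least $W$.

Averaging (12) over a plausible flow cancels $w$ and gives $U\le\frac12$.

**Step 2: An unsatisfying set leaves a competitor.** Suppose the set in (b) does not satisfy $F$. At every false variable, both radii are at least $1/T$. Redirect its transition to $Z$ toward $G$, and leave all other rows unchanged.

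Let the competitor avoid action 0 and choose a false child at each false AND gate. Both children of a false OR gate are false. From $G$, the chain therefore visits only false nodes and returns to $G$ in finite expected time. It earns one at $G$ and $\frac12$ elsewhere, so $U>\frac12$. □

### E.2 From formulas to samplers

We use the following consequence of Dinur & Safra (2004). For every $\xi'>0$, it is NP-hard to approximate the smallest size of a satisfying set of a constant-depth, unbounded-fan-in monotone formula of size $n$ within a factor $2^{(\log n)^{1-\xi'}}$.

*Proof of Theorem 5.2.* Suppose such a sampler exists, and put $\Lambda=2^{(\log S)^{1-\xi}}\le S$.

**Step 1: Build an instance of polynomial size.** Convert a given formula to fan-in two and depth $O(\log n)$. Then $S=O(n)$ and $W$ is polynomial in $n$. Let $k\le S$ be the size of its smallest satisfying set, and put $T=2WdS^a$.

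Let $n_T$ and $n_W$ be the least integers with $b(n_T)\le1/(4T)$ and $b(n_W)\le1/(8W)$. Both are polynomial in $n$, and $n_T\ge T^2\ge d+S^a$. By (1), $n_W\le\lceil n_T/d^2\rceil$, so $dn_W\le n_T$.

Put $\overline n=4S^2n_T$. Obtain a full-support kernel $P$ by mixing each row of $P^F$ with the uniform law at weight $1/\overline n$. This weight is at most $b(\overline n)/4$. On $\mathcal E_{1/2}$, all counts $N\le\overline n$ therefore satisfy

$$\mathcal C\big(P^F,\tfrac14b(N)\big)\subseteq\mathcal C\big(\widehat P_N,b(N)\big)\subseteq\mathcal C\big(P^F,2b(N)\big).\tag{13}$$

**Step 2: Bound the hindsight cost.** Give $n_T$ observations to each row of a smallest satisfying set, and $n_W$ to every other row. These counts pass by (13) and Proposition 5.1(a). Hence $\tau^\circ\le3kn_T$.

With probability at least $\frac23-\frac1{10}$, the event $\mathcal E_{1/2}$ holds and the sampler reaches passing counts with

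$$|N|\le3\Lambda kn_T+S^a+d\le4\Lambda kn_T\le\overline n.$$

We can simulate the sampler in polynomial time, aborting if it exceeds $\overline n$ observations.

**Step 3: Read off an assignment.** Let $X$ contain the variables that own a row with $b(N_i)<4/T$. By (13) and Proposition 5.1(b), $X$ satisfies $F$. For such a row, (1) gives $b(16^4N_i)<1/(4T)$, so $N_i\ge n_T/16^4$. Therefore $X$ has at most $4\cdot16^4\Lambda k$ elements.

For large $n$, this factor is below $2^{(\log n)^{1-\xi/2}}$. Repeating the simulation and keeping the smallest satisfying set gives a randomized polynomial-time approximation. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## F LIMITATIONS

**The benchmark is certificate-specific.** A shared-model or variance-sensitive test may need fewer than $\tau^\circ$ observations. The results assume known rewards, direct row requests, a fixed deterministic incumbent, and $\ell_1$ balls. We make no claim for probability boxes or trajectory collection, and we report no experiments.

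**The factor near one needs small center errors.** Condition (2) asks for $\log(\underline n/\sqrt\delta)$ of order $\eta^{-3}(S+\log(d/(\eta\zeta)))$, with large constants. It describes high confidence or large counts. At moderate confidence with little history, Theorem 4.1 is the applicable guarantee. For sparse dynamics, Theorems 4.1 and 4.2 compare with the pooled certificate, which can be more expensive than the original.
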